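# GMERR on Normal Matrices – Lower Bounds for Equidistributed Planar Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract**

The error minimizing method GMERR solves a normal linear system with $n$ distinct eigenvalues in at most $n$ steps. We show that this count is essentially optimal, even for approximate solutions, when the eigenvalues fill a planar region. We assume that the eigenvalues and the spectral weights of the right-hand side are equidistributed at a polynomial rate, and that gaps and weights are bounded below by a power of $1/n$. For every $t<1$ and any fixed number of restarts, the error after $tn$ steps then stays above a positive constant as $n\to\infty$. Without restarts, and for regions without holes, we determine the exact limit. It is the distance from $1/\bar z$ to the Bergman space of a subregion that shrinks by Laplacian growth. For eigenvalues uniformly distributed in the disc $|z-1|\le R<1$, the worst-case error reduction after $k\sim tn$ steps tends to $R\sqrt{1-t}$, whereas GMRES reduces the residual by $R^k$.

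**AMS Subject Classification:** 65F10, 30E10, 31A15

**Keywords:** error minimizing methods, normal matrices, lower bounds, discrete least squares, Bergman spaces, obstacle problem

**Contents**

1. Introduction
2. Derivation of the limit problem
3. Polynomials on the spectrum
4. Convergence analysis of GMERR
5. Comparison with GMRES on a disc

References
Appendix 1: Properties of the droplets
Appendix 2: Spectra satisfying the assumptions

## 1 Introduction

The method GMERR of WEISS [17] minimizes the Euclidean error over a Krylov subspace generated by the adjoint matrix; see also ROZLOŽNÍK AND WEISS [14]. EHRIG AND DEUFLHARD [7] proved that it terminates for all right-hand sides exactly when the matrix is normal, and that $n$ steps suffice if there are $n$ distinct eigenvalues. They also stated an estimate according to which GMERR and GMRES should behave alike on normal matrices, and proposed the normal non-symmetric case as a field of application. In this note we ask how far the count of $n$ steps can be lowered. For spectra that are equidistributed in a planar region, in the sense of Section 2, we show that it cannot be lowered to $tn$ with $t<1$. This holds for a small tolerance independent of $n$, and with any fixed number of restarts (Theorem 9). Without restarts, and for regions without holes, we find the whole limiting error curve (Theorem 8). In particular, the estimate stated in [7] does not hold for general normal matrices.

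The closest earlier lower bound known to us concerns exact termination. Termination at step $k$ means $\bar\lambda=1/q(\lambda)$ on the spectrum, for a polynomial $q$ of degree at most $k$ with $q(0)=0$. By a theorem of KHAVINSON AND NEUMANN [10], applied to normal matrices by LIESEN [11], this forces $k>n/5$ unless the matrix is a multiple of a unitary one. It gives no information on the size of the error. Single examples of stagnation are easy to build from the cyclic shift of NACHTIGAL ET AL. [12], whereas our assumptions hold almost surely for random spectra and right-hand sides. The recent complexity bounds of DEREZIŃSKI ET AL. [5] and CHEN ET AL. [4] concern classes of algorithms that contain GMRES. On the discs of Section 5, GMRES needs only a bounded number of steps.

The regime $k/n\to t$ was studied for conjugate gradients by BECKERMANN AND KUIJLAARS [1], using the constrained energy problem of RAKHMANOV [13] and DRAGNEV AND SAFF [6]. We use their ideas in Lemmas 3–5. That theory determines errors up to factors $\exp(o(n))$, and so cannot tell whether the GMERR error tends to zero. Our main work is to remove these factors. The limit of the error, it turns out, is not determined by the limit distributions alone (Proposition 11).

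## 2 Derivation of the limit problem

Let $A$ be a nonsingular normal matrix with adjoint $A^H$, and let $Ax^*=b$ with $\|b\|=1$. We start from $x_0=0$ and assume exact arithmetic. Given an approximation $x$ with residual $r=b-Ax$, a GMERR *cycle* of length $k$ minimizes the Euclidean error over

$$x+\operatorname{span}\{A^Hr,\ (A^H)^2r,\ \dots,\ (A^H)^kr\}.$$

For real data the minimizer is real, so we may allow complex coefficients throughout.

Let $\Lambda=\{\lambda_1,\dots,\lambda_n\}$ be the set of distinct eigenvalues, and let $\beta_j$ be the norm of the component of $b$ in the eigenspace of $\lambda_j$. We put

$$\sigma_n=\frac1n\sum_j\delta_{\lambda_j},\qquad \mu_n=\sum_j\beta_j^2\,\delta_{\lambda_j},\qquad \|f\|_n^2=\int|f|^2\,d\mu_n .$$

Let $\Pi_k$ denote the polynomials $q$ of degree at most $k$ with $q(0)=0$. A cycle multiplies the error component belonging to $\lambda$ by the complex conjugate of $1-\bar\lambda q(\lambda)$, for some $q\in\Pi_k$. After cycles of lengths $k_1,\dots,k_i$ the error $e^{(i)}$ therefore satisfies

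$$\|e^{(i)}\|=\|E_i\|_n,\qquad E_i(z)=\frac1{\bar z}\prod_{l=1}^i\bigl(1-\bar z\,q_l(z)\bigr),\qquad q_l\in\Pi_{k_l}. \tag{1}$$

Without restarts, the error after $k$ steps has norm

$$\|e_k\|=\min_{q\in\Pi_k}\|1/\bar z-q\|_n . \tag{2}$$

Thus GMERR approximates the non-holomorphic function $1/\bar z$ by polynomials, where GMRES approximates $1/z$.

We consider a sequence of such systems with $n\to\infty$, under the following assumptions.

**(A1)** All eigenvalues lie in a fixed compact set $\Omega\subset\mathbb C\setminus\{0\}$ whose boundary has area zero. We are given probability measures $\sigma,\mu$ on $\Omega$ whose densities with respect to area lie between two positive constants.

**(A2)** There is an $\alpha>0$ such that, for large $n$ and all functions $\varphi$ with Lipschitz constant 1,

$$\Bigl|\int\varphi\,d(\sigma_n-\sigma)\Bigr|\le n^{-\alpha},\qquad \Bigl|\int\varphi\,d(\mu_n-\mu)\Bigr|\le n^{-\alpha}.$$

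**(A3)** There is a $\gamma>0$ such that, for large $n$, we have $|\lambda_i-\lambda_j|\ge n^{-\gamma}$ for $i\ne j$, and $\beta_j\ge n^{-\gamma}$ for all $j$.

Appendix 2 verifies these assumptions for lattice spectra, and for random spectra with random right-hand sides. The letters $c,C$ denote positive constants independent of $n$, and estimates are meant for large $n$. We write $D(a,r)$ for an open disc, and $G'\Subset G$ if the closure of $G'$ is a compact subset of $G$. Since no cycle increases the error,

$$\|E_i\|_n\le\|1/\bar z\|_n\le C. \tag{3}$$

Next we describe the part of the spectrum that $tn$ steps cannot resolve. For a measure $\nu$ let $U^\nu(z)=\int\log|z-\zeta|\,d\nu(\zeta)$. For $0\le t<1$ define

$$V_t(z)=\sup\bigl\{v(z):\ v\text{ subharmonic in }\mathbb C,\ \ v\le U^\sigma,\ \ v\le(1-t)\log^+|\cdot|+O(1)\bigr\} \tag{4}$$

and

$$u_t=U^\sigma-V_t\ge0,\qquad S_t=\{z\in\Omega:\ u_t(z)=0\},\qquad G_t=\text{interior of }S_t .$$

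Note that $u_0=0$ and $S_0=\Omega$. The sets $S_t$ are the *droplets* of Laplacian growth, or Hele-Shaw flow; see HEDENMALM AND MAKAROV [9]. The following properties are standard in that theory. Appendix 1 proves them under our assumptions.

**Lemma 1.** *Let $0\le t<1$.*

*(a) The sets $S_t$ are compact and decrease with $t$, and $\sigma(S_t)=1-t$. For $0\le s\le t$, the function $u_t-u_s$ differs by a constant from the potential $U^\nu$ of $\nu=\sigma|_{S_s\setminus S_t}$. Moreover, $u_s\to u_t$ locally uniformly as $s\to t$ from either side.*

*(b) The boundary $S_t\setminus G_t$ has area zero. In particular, $G_t\neq\emptyset$.*

*(c) If $\mathbb C\setminus\Omega$ is connected, so is $\mathbb C\setminus S_t$.*

Our bounds for $m\ge1$ cycles are expressed by the numbers $d_m(t)\ge0$ with

$$d_m(t)^2=\inf\Bigl\{\int_{G_t}\Bigl|\frac1{\bar z}-\sum_{l=0}^{m-1}\bar z^{\,l}f_l(z)\Bigr|^2d\mu:\ \ f_l\text{ holomorphic in }G_t\Bigr\}. \tag{5}$$

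So $d_1(t)$ is the distance in $L^2(\mu)$ from $1/\bar z$ to the Bergman space of $G_t$, the space of square integrable holomorphic functions.

**Lemma 2.** *We have $d_m(t)>0$. More precisely, if $G_t$ is replaced in (5) by a disc $D(a,\rho)$ with $\rho<|a|$, and $\mu$ by area measure, then the infimum equals*

$$\pi\sum_{j>m}\frac1j\Bigl(\frac{\rho}{|a|}\Bigr)^{2j}. \tag{6}$$

*Proof.* With $w=z-a$ we have $1/\bar z=\sum_{j\ge0}(-\bar w)^j/\bar a^{\,j+1}$. On a circle $|w|=r$, the function $\sum_{l<m}\bar z^lf_l$ contains only Fourier modes of index greater than $-m$. It is therefore orthogonal to the terms with $j\ge m$, and it can be chosen equal to the sum of the other terms. Integration over $r$ gives (6). By Lemma 1(b) the set $G_t$ contains such a disc, and the density of $\mu$ is bounded below. □

## 3 Polynomials on the spectrum

We use the three length scales

$$\ell=n^{-\alpha/8},\qquad h=\ell^2,\qquad \delta=\tfrac12n^{-\gamma}.$$

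For $r\ge h$ we have $n^{-\alpha}\le hr^3$. Testing (A2) with $(2r-|z-a|)^+$ and $(r-|z-a|)^+$ therefore gives, for $r\ge h$,

$$\sigma_n(D(a,r))\le Cr^2\qquad\text{for all }a\in\mathbb C, \tag{7}$$

$$\sigma_n(D(a,r))\ge cr^2,\quad \mu_n(D(a,r))\ge cr^2\qquad\text{if }D(a,r)\subset\Omega. \tag{8}$$

For $\rho\ge\ell$ and any $a\in\mathbb C$, it follows from (7) that

$$\sum_{\lambda\in\Lambda,\ |\lambda-a|\ge\delta}\log^+\frac{\rho}{|\lambda-a|}\ \le\ n\int_{[\delta,\rho]}\sigma_n(D(a,r))\,\frac{dr}r\ \le\ Cn(h^2\log n+\rho^2)\ \le\ Cn\rho^2 . \tag{9}$$

The first three lemmas of this section are estimates on the exponential scale. They do not involve $b$.

**Lemma 3.** *Let $\Lambda'\subset\Lambda$ be subsets for which $\frac1n\sum_{\lambda\in\Lambda'}\delta_\lambda$ converges weakly to $\nu$. For $\lambda\in\Lambda'$ put $\omega_\lambda(z)=\prod_{\lambda'\in\Lambda'\setminus\{\lambda\}}(z-\lambda')$. Then, uniformly in $\lambda$ and locally uniformly in $z$,*

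$$\log|\omega_\lambda(z)|\le nU^\nu(z)+o(n),\qquad \log|\omega_\lambda(\lambda)|\ge nU^\nu(\lambda)-o(n).$$

*Proof.* Fix $\rho>0$ and replace the kernel $\log|z-\zeta|$ by $\log\max(|z-\zeta|,\rho)$, both in $\frac1n\log|\omega_\lambda(z)|$ and in $U^\nu(z)$. The new kernel is Lipschitz. Hence the first modified expression converges to the second, with the stated uniformity.

Since $\nu\le\sigma$, the modification changes $U^\nu$ by at most $C\rho^2$. It can only increase $\frac1n\log|\omega_\lambda(z)|$. At $z=\lambda$ the increase is at most $C\rho^2$, by (A3) and (9). Now let $\rho\to0$. □

**Lemma 4.** *Let $0\le s\le t<1$. Let $p=p_n$ be polynomials of degree at most $(t-s)n+o(n)$, with $|p|\le n^C$ at all but $o(n)$ of the eigenvalues in $S_s$. Then $\log|p|\le o(n)$ uniformly on $S_t$.*

*Proof.* Fix $t'\in(t,1)$. Let $\Lambda'$ consist of those eigenvalues in $S_s\setminus S_{t'}$ at which $|p|\le n^C$. By Lemma 1(b) the boundary of $S_s\setminus S_{t'}$ has area zero, so Lemma 3 applies with $\nu=\sigma|_{S_s\setminus S_{t'}}$. The set $\Lambda'$ has $(t'-s)n+o(n)>\deg p$ elements, and hence

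$$p(z)=\sum_{\lambda\in\Lambda'}p(\lambda)\,\frac{\omega_\lambda(z)}{\omega_\lambda(\lambda)} .$$

On $S_s$ we have $U^\nu=u_{t'}+\text{const}$, and $u_{t'}(\lambda)\ge0$. Thus $\log|p|\le nu_{t'}+o(n)$ on $S_t$. As $t'\to t$, the function $u_{t'}$ tends to zero uniformly on $S_t$. □

The dual statement says that a vector orthogonal to a Krylov subspace is concentrated near the droplet.

**Lemma 5.** *Let $k/n\to t\in[0,1)$, and let $W$ be an open neighborhood of $S_t$. Suppose that $\sum_j|a_j|\le C$ and that $\sum_ja_jp(\lambda_j)=0$ for all polynomials $p$ of degree less than $k$. Then $\sum_{\lambda_j\notin W}|a_j|\to0$, uniformly over all such coefficients.*

*Proof.* For $t=0$ the sum is empty, so let $t>0$. Take $\Lambda'=\Lambda$ in Lemma 3 and put

$$H(z)=\sum_ja_j\,\omega_{\lambda_j}(z)=\prod_i(z-\lambda_i)\cdot\sum_j\frac{a_j}{z-\lambda_j}.$$

The last sum is $O(z^{-k-1})$ at infinity, so $\deg H<n-k$. Lemma 3 gives $\frac1n\log|H|\le U^\sigma+\varepsilon_n$ with $\varepsilon_n\to0$, on a closed disc containing $\Omega$. Outside this disc, $\frac1n\log|H|-U^\sigma$ is subharmonic and tends to $-\infty$. The inequality therefore holds everywhere.

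For fixed $s\in(0,t)$ and large $n$, the function $\frac1n\log|H|-\varepsilon_n$ is thus admissible in the definition (4) of $V_s$. Using Lemma 3 again,

$$|a_j|=\frac{|H(\lambda_j)|}{|\omega_{\lambda_j}(\lambda_j)|}\le\exp\bigl(-nu_s(\lambda_j)+o(n)\bigr).$$

On the compact set $\Omega\setminus W$ we have $u_t>0$. Hence $u_s\ge c>0$ there if $s$ is close to $t$. □

We now improve the bound $\exp(o(n))$ of Lemma 4 inside the droplet, first to a power of $n$ and then to a constant. The Gaussian weight in the next proof is suggested by sampling theory in the Fock space; see SEIP AND WALLSTÉN [15].

**Lemma 6.** *Let $G'\Subset G\subset\Omega$ be open sets, and let $p=p_n$ be polynomials with $\log|p|\le o(n)$ uniformly on $G$. Suppose that, in every disc $D(a,\ell)\subset G$, at least half of the eigenvalues satisfy $|p(\lambda)|\le1$. Then $|p|\le3$ on $G'$ for large $n$.*

*Proof.* Fix $\rho>0$. We claim the following, for $0<B=o(n)$ and uniformly over all discs $D(z_1,\rho)\Subset G$:

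$$\log|p|\le B\ \text{ on }D(z_1,\rho)\quad\Longrightarrow\quad\log|p(z_1)|\le\ell B. \tag{10}$$

This suffices. Indeed, let $L=\lceil8/\alpha\rceil$ and choose $\rho$ with $(L+1)\rho<\operatorname{dist}(G',\partial G)$. Applying (10) $L$ times on shrinking neighborhoods of $G'$ gives $\log|p|\le\ell^Ln\le1$ on $G'$.

To prove (10) we may assume $|p(z_1)|>1$. Put

$$N=4B/\rho^2,\qquad F(z)=|p(z)|\exp(-N|z-z_1|^2).$$

Then $F\le1$ for $\rho/2\le|z-z_1|\le\rho$. So $F$ attains its maximum over $D(z_1,\rho)$ at a point $a\in D(z_1,\rho/2)$. The entire function

$$g(z)=\frac{p(z)}{p(a)}\exp\bigl(-2N\,\overline{(a-z_1)}\,(z-a)\bigr)$$

satisfies

$$g(a)=1,\qquad |g(z)|=\frac{F(z)}{F(a)}\exp(N|z-a|^2). \tag{11}$$

Since $4\ell<\rho/2$ for large $n$, we obtain $\log|g|\le M$ on $D(a,4\ell)$, where $M=16N\ell^2=o(n\ell^2)$.

By Jensen's formula, $g$ has at most $M/\log2$ zeros $\zeta$ in $D(a,2\ell)$, counted with multiplicity. Divide $g$ by the Blaschke product of this disc with these zeros. The quotient $g_0$ has no zeros in the disc, satisfies $\log|g_0|\le M$ there, and has $|g_0(a)|\ge1$. Harnack's inequality for $M-\log|g_0|$ gives $\log|g_0|\ge-2M$ on $D(a,\ell)$. On this smaller disc, each Blaschke factor has modulus at least $|z-\zeta|/(3\ell)$. Hence

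$$\log|g(z)|\ge-2M-\sum_\zeta\log^+\frac{3\ell}{|z-\zeta|},\qquad z\in D(a,\ell). \tag{12}$$

By (8) and the hypothesis, $D(a,\ell)$ contains at least $cn\ell^2$ eigenvalues with $|p(\lambda)|\le1$. By (A3), each disc $D(\zeta,\delta)$ contains at most one eigenvalue. We discard these $o(n\ell^2)$ eigenvalues and average (12) over the remaining ones. By (9), each zero contributes at most a constant to the average of the sum. Consequently there is an eigenvalue $\lambda\in D(a,\ell)$ with

$$F(\lambda)\le1,\qquad\log|g(\lambda)|\ge-CM.$$

Now (11) yields

$$\log|p(z_1)|\le\log F(a)\le N\ell^2+CM\le C\ell^2B/\rho^2 .$$

This is at most $\ell B$ for large $n$. □

**Lemma 7.** *Let $G\subset\Omega$ be open and let $m\ge0$ be fixed. Let $P(z)=\sum_{l=0}^m\bar z^{\,l}p_l(z)$, with polynomials $p_l$ depending on $n$. If $|P|\le n^{C_0}$ on $G$ and $\|P\|_n\le C_0$, then the $p_l$ are bounded on each compact subset of $G$, uniformly in $n$.*

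*Proof.* The function $P$ solves the elliptic equation $\bar\partial^{\,m+1}P=0$. By the standard interior estimates, $P$ and each of its derivatives are bounded on a compact set by a constant times the $L^2$ norm of $P$, with respect to area, on a neighborhood of that set.

Take open sets $O_1\Subset O_2\Subset O_3\subset G$. For $z\in O_2$ and $\lambda\in D(z,h)$, the gradient estimate gives

$$|P(z)|^2\le2|P(\lambda)|^2+Ch^2\sup_{O_3}|P|^2 .$$

Averaging over $\lambda$ with respect to $\mu_n$ and using (8), we obtain

$$|P(z)|^2\le\frac C{h^2}\int_{D(z,h)}|P|^2d\mu_n+Ch^2\sup_{O_3}|P|^2 .$$

We integrate over $z\in O_2$ and apply the interior estimate once more:

$$\sup_{O_1}|P|\le C\|P\|_n+Ch\sup_{O_3}|P| .$$

Iterating this $\lceil4C_0/\alpha\rceil$ times along nested sets shows that $P$ is bounded on compact subsets of $G$. The same then holds for its derivatives. Hence it holds for $p_m=\bar\partial^{\,m}P/m!$, and successively for $p_{m-1},\dots,p_0$. □

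## 4 Convergence analysis of GMERR

We begin with the method without restarts. We need the following case of a theorem of SINANJAN [16]; see also [3, Chapter 4]. *If $S\subset\mathbb C$ is compact with connected complement, then the polynomials are dense, in the $L^2$ norm with respect to area, among the functions in $L^2(S)$ that are holomorphic in the interior of $S$.*

**Theorem 8.** *Assume (A1)–(A3). Let $k\to\infty$ and $k/n\to t\in[0,1)$. Then GMERR without restarts satisfies $\liminf\|e_k\|\ge d_1(t)>0$. If $\mathbb C\setminus\Omega$ is connected, then*

$$\lim_{n\to\infty}\|e_k\|=d_1(t).$$

*Proof.* Let $q$ be the minimizer in (2), and put $E=1/\bar z-q$.

*Lower bound.* By (3) we have $\|q\|_n\le C$, so (A3) gives $|q|\le Cn^\gamma$ on $\Lambda$. Lemma 4 with $s=0$ shows that $\log|q|\le o(n)$ on $S_t$. Lemma 6, applied to $q/(Cn^\gamma)$, gives $|q|\le3Cn^\gamma$ on compact subsets of $G_t$. By Lemma 7 with $m=0$, the polynomials $q$ are locally bounded in $G_t$, uniformly in $n$.

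Take a subsequence that realizes the lower limit. By Montel's theorem we may assume that $q$ converges locally uniformly in $G_t$ to a holomorphic function $f$. For continuous $0\le\chi\le1$ with compact support in $G_t$,

$$\|e_k\|^2\ge\int\chi\,|E|^2d\mu_n\ \longrightarrow\ \int\chi\,|1/\bar z-f|^2d\mu. \tag{13}$$

Letting $\chi$ increase to 1 on $G_t$ gives $\liminf\|e_k\|\ge d_1(t)$. Positivity is Lemma 2.

*Upper bound.* The function $E$ is orthogonal to $\Pi_k$ in $L^2(\mu_n)$. Hence the numbers $a_j=\beta_j^2\lambda_j\overline{E(\lambda_j)}$ annihilate all polynomials of degree less than $k$. They also satisfy $\sum|a_j|\le C\|E\|_n\le C$.

Fix a polynomial $g$ with $g(0)=0$ and an open set $W\supset S_t$. For $k\ge\deg g$, orthogonality gives

$$\|E\|_n^2=\int\bar E\,(1/\bar z-g)\,d\mu_n .$$

By Lemma 5, the eigenvalues outside $W$ contribute $o(1)$. Applying the Schwarz inequality to the others, we obtain

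$$\|e_k\|\le\Bigl(\int_W|1/\bar z-g|^2d\mu_n\Bigr)^{1/2}+o(1). \tag{14}$$

Now let $n\to\infty$, and then let the closure of $W$ shrink to $S_t$. By Lemma 1(b),

$$\limsup\|e_k\|^2\le\int_{G_t}|1/\bar z-g|^2d\mu .$$

Suppose that $\mathbb C\setminus\Omega$ is connected, and let $f$ belong to the Bergman space of $G_t$. By Lemma 1(c) and Sinanjan's theorem, $f/z$ is an $L^2$ limit of polynomials. So $f$ is an $L^2(G_t,\mu)$ limit of polynomials $g$ with $g(0)=0$. Therefore $\limsup\|e_k\|\le d_1(t)$. □

The estimate (14) uses only the assumptions on the eigenvalues. It holds uniformly over all unit vectors $b$.

**Remark.** The proof uses no property of $1/\bar z$ other than continuity. For connected $\mathbb C\setminus\Omega$ and any continuous $\phi$, it shows that $\min_{q\in\Pi_k}\|\phi(A)b-q(A)b\|$ tends to the distance from $\phi$ to the Bergman space of $G_t$. For $\phi=\bar z$ this measures how well a Krylov subspace of $A$ reproduces $A^Hb$. With respect to area on a simply connected domain, the square of that distance is the torsional rigidity; see FLEEMAN AND LUNDBERG [8].

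A restart changes the search space and may accelerate GMERR, as pointed out in [7]. The next theorem limits the gain for every restart criterion.

**Theorem 9.** *Assume (A1)–(A3), and fix $m\ge1$ and $0\le t<1$. Let $e$ be the error of GMERR after at most $m$ cycles of total length at most $tn+o(n)$. The cycle lengths may depend on $A$ and $b$ in any way. Then*

$$\liminf_{n\to\infty}\|e\|\ \ge\ d_m(t)\ >\ 0 .$$

*Proof.* By allowing empty cycles we may assume that there are exactly $m$. Pass to a subsequence that realizes the lower limit and along which $(k_1+\dots+k_i)/n\to t_i$ for each $i$. Then $0=t_0\le t_1\le\dots\le t_m\le t$. We show by induction on $i$ that the polynomials $q_i$ in (1) are locally bounded in $G_{t_i}$, uniformly in $n$.

Suppose this is known for all smaller indices. Since the droplets decrease, $q_1,\dots,q_{i-1}$ are locally bounded in $G_{t_{i-1}}$, and so are their derivatives. Put $\phi_l=1-\bar zq_l$. Call an eigenvalue *good* if $|\phi_l(\lambda)|\ge h$ for all $l<i$, and *bad* otherwise. By (3) and (A3) we have $|E_i|\le Cn^\gamma$ on $\Lambda$. Dividing by the earlier factors, we find a constant $C_0$ such that

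$$|q_i(\lambda)|\le n^{C_0}\qquad\text{for every good }\lambda. \tag{15}$$

Next we count the bad eigenvalues. Let $D(a,\ell)\subset G\Subset G_{t_{i-1}}$ with $G$ fixed, and let $l<i$. Suppose that $|\phi_l(z_0)|<h$ at some point $z_0$ of this disc. Then

$$|\bar\partial\phi_l(z_0)|=|q_l(z_0)|\ge(1-h)/|z_0|\ge c,$$

so the real differential $J$ of $\phi_l$ at $z_0$ has norm at least $c$. The second derivatives of $\phi_l$ are bounded on $G$. Hence every point $z$ of the disc with $|\phi_l(z)|<h$ satisfies

$$|J(z-z_0)|\le2h+C\ell^2\le Ch .$$

These points lie in a strip of width $Ch$, and can be covered by $C\ell/h$ discs of radius $h$. By (7), the disc $D(a,\ell)$ contains at most $Cn\ell h=Cn\ell^3$ bad eigenvalues.

This has two consequences. First, by (8), more than half of the eigenvalues in each such disc are good. Second, each compact subset of $G_{t_{i-1}}$ contains only $O(n\ell)$ bad eigenvalues. By Lemma 1(b) and the weak convergence of $\sigma_n$, all but $o(n)$ of the eigenvalues in $S_{t_{i-1}}$ are therefore good.

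Since $\deg q_i\le(t_i-t_{i-1})n+o(n)$, Lemma 4 and (15) give $\log|q_i|\le o(n)$ on $S_{t_i}$. Lemma 6 improves this to $|q_i|\le3n^{C_0}$ on compact subsets of $G_{t_i}$. By (3), Lemma 7 now applies to

$$P=\bar zE_i=\prod_{l\le i}(1-\bar zq_l)$$

on every open $G\Subset G_{t_i}$. The coefficient of $\bar z$ in $P$ is $-(q_1+\dots+q_i)$. It is locally bounded, and hence so is $q_i$. This completes the induction.

By Montel's theorem we may assume that all $q_i$ converge locally uniformly in $G_t$. Then $E_m$ converges locally uniformly to a function $1/\bar z-\sum_{l<m}\bar z^lf_l$ with holomorphic $f_l$. We conclude as in (13). □

Thus, for any tolerance below $d_m(t)$ and all large $n$, GMERR needs more than $tn$ steps or more than $m$ cycles.

Some restriction on the number of cycles is necessary. The first step of a cycle is a CGNE step, so each cycle reduces the error at least by the factor $(\kappa^2-1)/(\kappa^2+1)$, where $\kappa$ is the condition number. On the other hand, (6) gives $d_m(t)\ge c\,\theta^m$ for some $\theta>0$. Fix $\Omega,\sigma,\mu$ and $t\in(0,1)$, and let $n\to\infty$. The least number of cycles that reaches a small error $\varepsilon$ within $tn$ steps then has the exact order $\log(1/\varepsilon)$, and cycles of length one already attain this order.

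We do not determine the exact limit for regions with holes. With restarts, we show that Theorem 9 is sharp only in the case treated in Theorem 10(c) below.

## 5 Comparison with GMRES on a disc

Let $\Omega$ be the disc $|z-1|\le R$ with $0<R<1$, and let $\sigma$ be normalized area measure. This is the usual model of a clustered spectrum. For every $n$ and $b$, GMRES satisfies $\|r_k\|\le R^k\|r_0\|$, and CGNE reduces the error by a factor of at most $2R^k$. For GMERR we obtain the following.

**Theorem 10.** *Assume (A1)–(A3) for this disc with $\mu=\sigma$. Let $k\to\infty$ and $k/n\to t\in[0,1)$, and put $s=R\sqrt{1-t}$.*

*(a) Without restarts,*

$$\frac{\|e_k\|^2}{\|e_0\|^2}\ \longrightarrow\ \frac{\log(1-s^2)+s^2}{\log(1-R^2)} .$$

*(b) Without restarts, the worst case over all right-hand sides satisfies*

$$\sup_{b\ne0}\frac{\|e_k\|}{\|e_0\|}\ \longrightarrow\ R\sqrt{1-t}.$$

*(c) Consider a fixed number $m$ of cycles whose lengths tend to infinity and are $o(n)$. Then $\|e^{(m)}\|\to d_m(0)$, and*

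$$\|e^{(m)}-(I-A)^me_0\|\to0 .$$

*So each cycle has asymptotically the effect of one Richardson step $x\mapsto x+r$.*

*Proof.* The function $u_t$ is subharmonic and invariant under rotations about 1. It is therefore nondecreasing in $|z-1|$, and Lemma 1(a) gives $G_t=D(1,s)$. By Lemma 2 and the expansion in its proof,

$$d_m(t)^2=\frac1{R^2}\sum_{j>m}\frac{s^{2j}}j,\qquad \|(I-A)^me_0\|^2\to\int\frac{|1-z|^{2m}}{|z|^2}\,d\sigma=\frac1{R^2}\sum_{j>m}\frac{R^{2j}}j . \tag{16}$$

The second formula also holds for $m=0$. Together with Theorem 8 this proves (a).

For (b), let $\varepsilon>0$. Take $g=1-(1-z)^N$ with $N$ large, and $W$ close to $S_t$. Then $|1-\bar zg|\le s+\varepsilon$ on $W\cap\Omega$. By (14), we have $\|e_k\|\le(s+\varepsilon)\|e_0\|+o(1)$ uniformly over unit vectors $b$. Since $\|e_0\|\ge1/2$, this is the upper bound.

For the lower bound, let $\psi$ be a positive Lipschitz function of $r=|z-1|$, and choose $b$ with $\beta_j^2$ proportional to $\psi(|\lambda_j-1|)$. After adjusting $\alpha$ and $\gamma$, the assumptions hold with $\mu$ proportional to $\psi\sigma$. On the circle of radius $r$, the mean of $|1/\bar z|^2$ is $1/(1-r^2)$. For $r<s$ and $f$ holomorphic in $G_t$, the mean of $|1/\bar z-f|^2$ is at least $r^2/(1-r^2)$. Theorem 8 gives

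$$\liminf\frac{\|e_k\|^2}{\|e_0\|^2}\ \ge\ \int_{r<s}\frac{r^2\,\psi}{1-r^2}\,d\sigma\Big/\int\frac{\psi}{1-r^2}\,d\sigma .$$

By concentrating $\psi$ just below $r=s$, we bring the right side arbitrarily close to $s^2$.

We prove (c) by induction, starting from $e^{(0)}=e_0$. Let $g=1-(1-z)^{k_m}\in\Pi_{k_m}$, and consider the competing error

$$\tilde e=(I-g(A^H)A)\,e^{(m-1)}.$$

Since $\|g(A^H)-I\|\le R^{k_m}\to0$, the induction hypothesis gives $\|\tilde e-(I-A)^me_0\|\to0$. By (16), $\|\tilde e\|\to d_m(0)$. The minimizing property of the cycle implies

$$\|\tilde e-e^{(m)}\|^2=\|\tilde e\|^2-\|e^{(m)}\|^2 .$$

By Theorem 9 with $t=0$, the right side tends to zero. □

For $R=1/2$, the limits in (a) and (b) take the following values.

| $t=\lim k/n$ | 0 | 0.5 | 0.9 |
|---|---|---|---|
| error reduction for $\mu=\sigma$ | 0.362 | 0.172 | 0.033 |
| worst-case error reduction | 0.500 | 0.354 | 0.158 |

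On the same systems GMRES reaches a relative residual of $10^{-6}$ within 20 steps.

The estimate stated for normal matrices in [7, Section 3] bounds $\|e_k\|/\|e_0\|$ by $\max_\Lambda|p|$, for any polynomial $p$ of degree at most $k$ with $p(0)=1$ and $p'(0)=0$. The choice $p=(1-z)^{k-1}(1+(k-1)z)$ would give the bound $2kR^{k-1}$, contradicting Theorem 10. The estimate is valid for Hermitian matrices, where $1-\bar\lambda q(\lambda)$ is a polynomial in $\lambda$.

Finally, we show that the rate in (A2) cannot simply be dropped.

**Proposition 11.** *For the same disc, there is a sequence of systems satisfying (A1) and (A3), with $\sigma_n=\mu_n\to\sigma$ weakly, for which GMERR without restarts has $\|e_k\|\to0$ at $k=\lceil\log n\rceil$.*

*Proof.* For large $j$, let $\Omega_j$ consist of the points of $\Omega$ whose real and imaginary parts both have distance at least $j^{-2}$ from $j^{-1}\mathbb Z$. The area of $\Omega\setminus\Omega_j$ tends to zero. The set $\Omega_j$ is a finite union of disjoint compact convex sets, and on each of them $|z|^{-2}$ is within $C/j$ of a constant. By Runge's theorem there is a polynomial $p_j$ with $|1/\bar z-zp_j(z)|\le C/j$ on $\Omega_j$.

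Take as spectrum the points of a square lattice that lie in $\Omega_j$, with equal weights. Choose the lattice so fine that $\log n>1+\deg p_j$, and that $\sigma_n$ is within $1/j$ of normalized area on $\Omega_j$ in the sense of (A2). The mesh is comparable to $n^{-1/2}$, so (A3) holds. By (2), $\|e_k\|\le C/j$. □

## References

[1] B. Beckermann, A.B.J. Kuijlaars: *Superlinear Convergence of Conjugate Gradients.* SIAM J. Numer. Anal. **39**, pp. 300–329 (2001).

[2] L.A. Caffarelli: *The Obstacle Problem Revisited.* J. Fourier Anal. Appl. **4**, pp. 383–402 (1998).

[3] J.J. Carmona, K. Fedorovskiy: *Carathéodory Sets in the Plane.* Memoirs of the European Mathematical Society **14** (2024).

[4] C. Chen, E.N.W. Epperly, M.W. Mahoney, R.A. Meyer, J. Urschel: *A New Angle on Matrix-Vector Complexity.* arXiv:2611.31955 (2026).

[5] M. Dereziński, E.N. Epperly, R.A. Meyer: *The Matrix-Vector Complexity of Ax = b.* arXiv:2602.04842 (2026).

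[6] P.D. Dragnev, E.B. Saff: *Constrained Energy Problems with Applications to Orthogonal Polynomials of a Discrete Variable.* J. Anal. Math. **72**, pp. 223–259 (1997).

[7] R. Ehrig, P. Deuflhard: *GMERR – an Error Minimizing Variant of GMRES.* Preprint SC 97-63, Konrad-Zuse-Zentrum Berlin (1997).

[8] M. Fleeman, E. Lundberg: *The Bergman Analytic Content of Planar Domains.* arXiv:1602.03615 (2016).

[9] H. Hedenmalm, N. Makarov: *Coulomb Gas Ensembles and Laplacian Growth.* Proc. London Math. Soc. **106**, pp. 859–907 (2013).

[10] D. Khavinson, G. Neumann: *On the Number of Zeros of Certain Rational Harmonic Functions.* Proc. Amer. Math. Soc. **134**, pp. 1077–1085 (2006).

[11] J. Liesen: *When is the Adjoint of a Matrix a Low Degree Rational Function in the Matrix?* SIAM J. Matrix Anal. Appl. **29**, pp. 1171–1180 (2007).

[12] N.M. Nachtigal, S.C. Reddy, L.N. Trefethen: *How Fast are Nonsymmetric Matrix Iterations?* SIAM J. Matrix Anal. Appl. **13**, pp. 778–795 (1992).

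[13] E.A. Rakhmanov: *Equilibrium Measure and the Distribution of Zeros of the Extremal Polynomials of a Discrete Variable.* Sb. Math. **187**, pp. 1213–1228 (1996).

[14] M. Rozložník, R. Weiss: *On the Stable Implementation of the Generalized Minimal Error Method.* J. Comput. Appl. Math. **98**, pp. 49–62 (1998).

[15] K. Seip, R. Wallstén: *Density Theorems for Sampling and Interpolation in the Bargmann–Fock Space II.* J. Reine Angew. Math. **429**, pp. 107–113 (1992).

[16] S.O. Sinanjan: *Approximation by Analytic Functions and Polynomials in the Mean with Respect to Area* (Russian). Mat. Sb. **69**, pp. 546–578 (1966).

[17] R. Weiss: *Error-Minimizing Krylov Subspace Methods.* SIAM J. Sci. Comput. **15**, pp. 511–527 (1994).

## Appendix 1: Properties of the droplets

We prove Lemma 1 by the usual arguments for the obstacle problem; compare CAFFARELLI [2] and [9]. The statements about $S_0=\Omega$ follow from (A1), so let $t>0$.

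*Proof of (a).* The density of $\sigma$ is bounded and has compact support. Hence $U^\sigma$ is Lipschitz, with constant $L$ say, and $U^\sigma=\log|z|+o(1)$ at infinity. The function $(1-t)\log^+|z|-C$ is admissible in (4) for large $C$. By the maximum principle, every admissible $v$ satisfies

$$v(z)\le\max_{|\zeta|\le1}U^\sigma(\zeta)+(1-t)\log^+|z| .$$

Thus $u_t=t\log^+|z|+O(1)$. If $v$ is admissible, so is $v(\cdot+a)-L|a|$. It follows that $V_t$ is Lipschitz. Being a continuous supremum of subharmonic functions, it is subharmonic.

The set $Z=\{z\in\mathbb C:u_t(z)=0\}$ is compact. Poisson modification in small discs shows that $V_t$ is harmonic outside $Z$. So $\Delta u_t=2\pi\sigma$ outside $Z$. At points of $Z$ the submean inequality for $u_t\ge0$ is trivial, and therefore $u_t$ is subharmonic in $\mathbb C$.

The nonnegative measures $\Delta u_t$ and $\Delta V_t$ add up to $2\pi\sigma$. Hence $\Delta u_t$ is a bounded function and $u_t\in W^{2,2}_{\rm loc}$. The second derivatives of such a function vanish almost everywhere on its zero set. We conclude that

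$$\Delta u_t=2\pi\,\sigma|_{\Omega\setminus S_t}. \tag{17}$$

By Liouville's theorem, $u_t$ differs by a constant from the potential of $\sigma|_{\Omega\setminus S_t}$. Comparing the growth at infinity gives $\sigma(\Omega\setminus S_t)=t$.

For $0\le s\le t$ we have $V_t\le V_s$, and so $S_t\subset S_s$. With $\nu=\sigma|_{S_s\setminus S_t}$ and any $z_*\in S_t$, we obtain $u_t-u_s=U^\nu-U^\nu(z_*)$. The Schwarz inequality gives $|U^\nu|\le C\sqrt{t-s}$ on compact sets, with $C$ independent of $s$ and $t$. This proves the continuity in the parameter.

*Proof of (b).* Since $\partial\Omega$ has area zero, it suffices to consider points $z_0\in S_t\setminus G_t$ in the interior of $\Omega$. There are points $z_1\notin Z$ arbitrarily close to $z_0$. For a small constant $c$ and small $r$, the function $u_t-c|z-z_1|^2$ is subharmonic in $D(z_1,r)\setminus Z$, by (17). It is positive at $z_1$ and negative on $Z$. So it is positive somewhere on the circle $|z-z_1|=r$. Letting $z_1\to z_0$ gives

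$$\max_{|z-z_0|\le r}u_t\ge cr^2. \tag{18}$$

Suppose that $z_0$ is a Lebesgue density point of $S_t$. By Jensen's formula, the mean of $u_t$ over the circle $|z-z_0|=2r$ equals

$$\int_0^{2r}\sigma\bigl(D(z_0,\rho)\setminus S_t\bigr)\,\frac{d\rho}\rho=o(r^2).$$

Since $u_t$ is nonnegative and subharmonic, the left side of (18) is at most three times this mean. This is a contradiction. Lebesgue's density theorem now proves (b).

*Proof of (c).* By the maximum principle for $u_t$, the set $\mathbb C\setminus Z$ has no bounded component, and is therefore connected. Thus $\mathbb C\setminus S_t=(\mathbb C\setminus Z)\cup(\mathbb C\setminus\Omega)$ is the union of two connected sets that intersect. □

## Appendix 2: Spectra satisfying the assumptions

*Lattice spectra.* Let $\Omega\not\ni0$ be compact and convex with nonempty interior. Let $\Lambda=\Omega\cap\eta(\mathbb Z+\mathrm i\mathbb Z)$ with $\eta\to0$, and let $\beta_j=n^{-1/2}$. Then $\eta$ is comparable to $n^{-1/2}$, and the lattice cells that meet $\partial\Omega$ have total area $O(\eta)$. Hence (A1)–(A3) hold with normalized area measure $\sigma=\mu$, any $\alpha<1/2$, and $\gamma=1$.

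For a rectangle with sides parallel to the axes, such spectra belong to the matrices $\Gamma\otimes I+\mathrm i\,I\otimes H$, where $\Gamma$ and $H$ are Hermitian with equidistant eigenvalues. If $\Omega$ is symmetric about the real axis, then $A$ and $b$ can be taken real.

*Random spectra.* Let $\Omega$ and $\sigma$ be as in (A1). Draw $\lambda_1,\dots,\lambda_n$ independently from $\sigma$, and draw $b$ independently and uniformly from the unit sphere of $\mathbb C^n$. Then $\beta_j^2=X_j/\sum_iX_i$ with independent exponential variables $X_j$.

Cover $\Omega$ by $O(n^{1/4})$ disjoint squares of side $n^{-1/8}$. By Bernstein's inequality and the Borel–Cantelli lemma, almost surely for large $n$, the masses of each square under $\sigma_n$ and $\mu_n$ differ from its mass under $\sigma$ by $O(n^{-1/2}\log n)$. This gives (A2) with $\mu=\sigma$ and $\alpha=1/9$.

The probability that some gap or some $\beta_j$ is smaller than $n^{-2}$ is $O(n^{-2})$. Hence (A3) holds almost surely with $\gamma=2$.
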